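# The Horizon of Linearized Information Planning for Windowed Forecasting of Randomly Forced Chaotic Maps with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing plans for forecasting are commonly chosen by maximizing a mutual information computed from a linearized model. This paper determines the lead times at which that number is correct for a class of chaotic systems. The systems are maps of a torus under a known i.i.d. forcing that is nondegenerate and irreducible on pairs of points. Initial, model and sensor errors are Gaussian of size $\sigma\to0$. For a verification window of $k$ scalar readings, the critical lead time is, to leading order,
$$\frac{\min(k,D)}{\lambda_1^++\dots+\lambda_k^+}\,\log\frac1\sigma ,$$
where the $\lambda_i$ are the Lyapunov exponents and $D$ is the Kaplan–Yorke dimension. Before this time, under a gap condition on the exponents, the true and linearized mutual informations differ by $o(1)$, uniformly over sensing plans and in probability over the forcing. After it, the true information vanishes for every plan, although the linearized information does not. The critical time can exceed the Lyapunov time by an arbitrarily large factor.

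## 1 Introduction

Targeted observation places sensors now so as to improve a forecast that will be verified much later [3, 4]. Choi and How [2] measure the benefit by the mutual information between the measurements and the verification variables. Choi [1] extends this to verification over a time window. Their formulas are exact for linear Gaussian systems, and they are applied to chaotic weather models by linearizing about a nominal state.

Linearization has an evident limit. An error of size $\sigma$ becomes macroscopic at the Lyapunov time $\lambda_1^{-1}\log(1/\sigma)$, after which the forecast distribution is folded and far from Gaussian. The linear model also predicts that information about growing modes is never lost. A planner therefore needs to know when the linear criterion is right, and whether verifying over a window changes how far ahead sensing can help.

Earlier work concerns the loss of memory of the whole state. Shaw [5] and Farmer [6] argued heuristically that the time required is the information stored on the attractor divided by the entropy. Fannjiang and Wołowski [7] found the sharp $L^2$ dissipation time of ergodic diagonalizable toral automorphisms. Mixing times of order $\log(1/\sigma)$ are established in [8, 9] for random incompressible flows and in [10] for piecewise affine maps. These works treat neither partial verification nor the value of a sensing plan.

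This paper answers both questions for discrete-time, randomly forced systems in the small-noise limit, under Assumptions 1 and 2 below. Each window size has a sharp horizon, and the linear criterion is asymptotically exact all the way up to it. Before the horizon the forecast distribution folds, but its image in the window does not overlap itself. All plausible explanations of the verified values therefore shadow the true trajectory, even though that trajectory has long since left the nominal one.

Several tools are borrowed. The transversality hypothesis is of the type introduced by Ledrappier and Young [11]. The pair estimates use Falconer's singular value function [12] and the energy method for projections [14]. The covering argument follows Douady and Oesterlé [13], and the use of two-point mixing follows [8, 9, 15]. Step 3 of Section 3.5 is a finite-time version of the holonomy argument of Pesin theory [16].

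## 2 Problem Description

### 2.1 System Model

The state lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, and obeys
$$X_t=f_t(X_{t-1})+\sigma W_t,\qquad X_0=x_0+\sigma\xi_0. \tag{1}$$
Here $\xi_0\sim\mathcal N(0,P_0)$, with $P_0\succ0$, and the $W_t\sim\mathcal N(0,I)$ are independent. The maps $f_t$, called the *forcing*, are i.i.d. and independent of the noise.

The forecaster knows the forcing. Every mutual information $\mathcal I$ is computed for the given forcing, whereas $\mathbb P$ and $\mathbb E$ average over it as well. Differences of nearby points are regarded as vectors, and $\ell=\log(1/\sigma)$.

**Assumption 1.** For some $L\ge2$:

1. Each $f_t$ is a $C^2$ diffeomorphism with $\|Df_t\|,\|Df_t^{-1}\|,\|D^2f_t\|\le L$.
2. For $x\ne x'$, the pair $(f_1(x),f_1(x'))$ has a density bounded by $L|x-x'|^{-d}$. This density depends continuously on $(x,x')$ in $L^1$.
3. For any two pairs of distinct points, the laws of their images under $f_m\circ\dots\circ f_1$ are not mutually singular for some $m$.
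4. The top Lyapunov exponent is positive.

Total variation distance does not increase with $m$. Items 2 and 3 and compactness therefore give, for each $\rho>0$, numbers $m$ and $\alpha>0$ such that
$$\text{the laws in item 3 are within distance }1-\alpha\text{ whenever both pairs have separation}\ge\rho. \tag{2}$$
In particular the noise-free one-point chain is uniformly ergodic. Its stationary law defines the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. Put $\lambda_i=-\infty$ for $i>d$.

Let $d_+$ be the number of positive exponents. Let $\Lambda$ be the concave piecewise linear function on $[0,d]$ with $\Lambda(j)=\lambda_1+\dots+\lambda_j$ at the integers. The Kaplan–Yorke dimension is $D=\max\{s:\Lambda(s)\ge0\}\ge d_+$.

The nominal trajectory is $\bar x_t=f_t(\bar x_{t-1})$, $\bar x_0=x_0$. Write $\bar A_t=Df_t(\bar x_{t-1})$ and $\Phi_t=\bar A_t\cdots\bar A_1$, and let $\alpha_1\ge\alpha_2\ge\cdots$ denote singular values. Almost surely $t^{-1}\log\alpha_i(\Phi_t)\to\lambda_i$. For products of bounded matrices with bounded inverses, these limits imply [17] that there is a symmetric $\Xi\succ0$ with eigenvalues $e^{\lambda_i}$ such that
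$$\|(\Phi_t\Xi^{-t})^{\pm1}\|=e^{o(t)}. \tag{3}$$

This holds for every $x_0$. Indeed, discarding the first $m$ steps changes lengths by a factor of at most $L^m$, and the law of $\bar x_m$ tends to the stationary law uniformly in $x_0$. For the same reason, consequences of (3) that have an exponential margin hold with probability tending to one uniformly in the starting point.

### 2.2 Informative Windowed Forecasting

**Definition 1.** Let $M_1,\dots,M_q$ be fixed integer matrices, each of full row rank, with $k$ rows in total. The *verification window* at lead time $T$ is
$$\mathcal V=(M_1X_{T+1},\dots,M_qX_{T+q})\in\mathbb T^k,\qquad T_f=T+q .$$

Pointwise verification is the case $q=1$. Varying $M_j$ describes a moving verification path.

A *plan* $\gamma$ consists of functions $\gamma_t:\mathbb T^d\to\mathbb R^{n_Z}$, $0\le t\le\tau$, of $C^2$ norm at most $L$. The sensing horizon $\tau$ is fixed, and the plan may depend on the forcing. It produces
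$$\mathcal Z=(\gamma_t(X_t)+\sigma N_t)_{0\le t\le\tau},$$
with independent standard Gaussian $N_t$. The planning problem of [1] is to maximize
$$\mathcal J(\gamma)=\mathcal I(\mathcal V;\mathcal Z)$$
over a given family of plans.

### 2.3 The Linearized Criterion

Linearization about the nominal trajectory gives
$$\xi_t=\bar A_t\xi_{t-1}+W_t,\qquad \zeta=(D\gamma_t(\bar x_t)\xi_t+N_t)_{t\le\tau},\qquad \mathcal J^{\rm lin}(\gamma)=\mathcal I\big((M_j\xi_{T+j})_{j\le q};\zeta\big).$$
This is the discrete-time counterpart of the criterion in [1]. Define
$$\kappa=\min(k,d_+),\qquad h_k=\Lambda(\kappa),\qquad D_k=\min(k,D),\qquad \theta_k=D_k/h_k .$$

**Assumption 2.** If $k\le d_+$, then $\lambda_k>\lambda_{k+1}$. If $k>d_+$, then no exponent is zero.

Under this assumption, let $\Pi$ be the orthogonal projection onto the top $\kappa$ eigendirections of $\Xi$. By (3), $\|\Pi\Phi_t^{-1}\|\le e^{-\lambda_\kappa t+o(t)}$. Hence the *amplitudes of the growing modes*
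$$U_t=\Pi\Phi_t^{-1}\xi_t=\Pi\xi_0+\sum_{i=1}^t\Pi\Phi_i^{-1}W_i$$
converge to a Gaussian vector $U$. Put $\mathcal J^\infty(\gamma)=\mathcal I(U;\zeta)$. This is positive whenever $\zeta$ is correlated with $U$, for example when $D\gamma_0(x_0)P_0\Pi\ne0$.

## 3 Main Results

### 3.1 Horizon of the Linearized Criterion

**Theorem 1.** *Let Assumption 1 hold, and let $\sigma\to0$ with $T/\ell\to\theta\in(0,\infty)$. The following limits hold in probability over the forcing, with suprema over all plans.*

*(a) Under Assumption 2, $\sup_\gamma|\mathcal J^{\rm lin}(\gamma)-\mathcal J^\infty(\gamma)|\to0$ for every $\theta$.*

*(b) Under Assumption 2, if $\theta<\theta_k$, then $\sup_\gamma|\mathcal J(\gamma)-\mathcal J^{\rm lin}(\gamma)|\to0$.*

*(c) If $\theta>\theta_k$, then $\sup_\gamma\mathcal J(\gamma)\le\mathcal I(\mathcal V;X_\tau)\to0$.*

The constants $\theta_k$ are nondecreasing in $k$. They start at $\theta_1=1/\lambda_1$ and reach the value $D/\Lambda(d_+)$ suggested by [5, 6] once $k\ge D$.

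**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\theta<\theta_k$, a maximizer of $\mathcal J^{\rm lin}$ over any family of plans maximizes $\mathcal J$ over that family up to $o(1)$.*
2. *Suppose each $M_j$ has one row and $1/\lambda_1<\theta<\theta_k$. Then the information about each single reading tends to zero, while the information about the window tends to $\mathcal J^\infty(\gamma)$.*
3. *Suppose $k\ge D$ and no exponent is zero. Any function of $(X_t)_{t>T}$ that determines $\mathcal V$ has the same horizon and the same limiting information as $\mathcal V$.*

*Proof.* The first two items are immediate from the theorem. For the third, data processing places the information between $\mathcal I(\mathcal V;\mathcal Z)$ and $\mathcal I(X_{T+1};\mathcal Z)$. The theorem gives these two quantities the same limits. ∎

**Remark.** Some nondegeneracy of the forcing is necessary. If the system is a product of two uncoupled systems and only one is verified, the exponents of the other cannot affect the horizon.

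### 3.2 Estimates for Trajectories and Pairs

The letters $C,c$ denote positive constants. The notation $a\preccurlyeq b$ means $a\le\sigma^{-o(1)}b$, where $o(1)$ is deterministic and uniform in starting points and in time intervals within $[0,T]$. An event is *negligible* if its probability is at most $Ce^{-c\ell^{1/4}}$.

Assumption 1.1 gives the following distortion bound for a suitable power $L_1\ge L^3$ of $L$. Let two trajectories, possibly equal, start within $r\ge\sigma$ of a point $x$. Let their noises be bounded by $w\ge1$, and suppose $L_1^nwr\le1$. Then for $n$ steps they stay within $L_1^nwr/10$ of the noise-free orbit of $x$. If $A$ is the $n$-step Jacobian of that orbit, and $A'$ is the product of the Jacobians averaged along the segments joining the trajectories, then
$$\|A'A^{-1}-I\|\le\tfrac12,\qquad\|A^{-1}A'-I\|\le\tfrac12. \tag{4}$$

Call the noise *moderate* if $|\xi_0|$ and the relevant $|W_t|$ are at most $\ell$. Cut a time interval into blocks of length $n=\lceil\sqrt\ell\rceil$ and a remainder. For block $j$ put
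$$b_j=\max_i|\log\alpha_i(A^{(j)})-n\lambda_i|,$$
where $A^{(j)}$ is the noise-free Jacobian of the block at its initial state.

We have $b_j\le Cn$, and the conditional mean of $b_j$ given the past is uniformly $o(n)$. By Azuma's inequality, it is negligible that $\sum b_j$ exceeds the sum of these means by $\ell^{7/8}$. So for a suitable deterministic $o(\ell)$, a trajectory is *good* on the interval, meaning that its noise is moderate and $\sum b_j\le o(\ell)$, except on a negligible event.

Let $X,X'$ solve (1) with the same forcing and independent noises. Let $P$ be the transition kernel of this pair, and put $r_t=\sigma+|X_t-X_t'|$. Since the $f_t^{-1}$ are $L$-Lipschitz,
$$r_0\le L^g\Big(1+\sum_{t=1}^g|W_t-W'_t|\Big)r_g. \tag{5}$$

**Proposition 1.** *Let $\rho_*=e^{-\ell^{3/4}}$, and let $\mathcal G$ be the event that both trajectories are good on $[0,t]$. From any starting pair,*
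$$\mathbb E\big[r_t^{-s};\ \mathcal G,\ \max_{i\le t}r_i\le\rho_*\big]\preccurlyeq r_0^{-s}e^{-t\Lambda(s)}\qquad(0\le s\le d), \tag{6}$$
$$\mathbb E\big[r_t^{-s};\ \mathcal G,\ \max_{i\le t}r_i>\rho\big]\preccurlyeq\rho^{-s}\qquad(0\le s\le D,\ \ 0<\rho\le\rho_*). \tag{7}$$
*Let $\hat p_x$ be the density of $\mathcal V$ given the forcing and $X_T=x$, restricted to moderate noise. Then*
$$\mathbb E\int\hat p_x\hat p_{x'}\preccurlyeq(\sigma+|x-x'|)^{-k}. \tag{8}$$

**Proposition 2.** *In each of the following cases there is a set $S\subset\mathbb T^k$, determined by the forcing, such that $\{\mathcal V\notin S\}$ is negligible.*

*(a) If $\theta<\theta_k$, then $|S|\preccurlyeq\sigma^ke^{h_kT}$.*

*(b) If the chain starts from any point at least $(D_k-\kappa)\ell/h_k$ steps before $T$, then $|S|\preccurlyeq\sigma^{k-D_k}$. The set $S$ does not depend on that point.*

**Proposition 3.** *For all small $\sigma$, every signed measure $\chi$ of total mass zero on pairs satisfies $\|\chi P^g\|_{\rm TV}\le Ce^{-cg}\int r^{-1}d|\chi|$.*

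**Lemma 1.** *Let the laws of $(Y_1,Y_2)$ and $(Y_1',Y_2')$ be within total variation distance $\delta\le1$. In both pairs, suppose the first component has a conditional density at most $K\ge1$ given the second. Suppose also that it lies in $\mathbb T^m$, or in $\mathbb R^m$ with second moment at most $K$. Then*
$$|\mathcal I(Y_1;Y_2)-\mathcal I(Y_1';Y_2')|\le C_m\,\delta\log(2K/\delta).$$

The proofs of these four statements are in the Appendix.

### 3.3 Loss of Information After the Horizon

*Proof of Theorem 1(c).* Start from $X_\tau=x$. Put $t_0=\tau+\lceil\kappa\ell/h_k\rceil$ and $g=\lfloor\eta\ell\rfloor$, with $\eta>0$ small. Since $\kappa\le D_k<\theta h_k$, we have $t_0+g<T$. The three stretches of time below have independent forcing.

*Spreading, from $\tau$ to $t_0$.* Let $\nu$ be the law of $X_{t_0}$ given the forcing, restricted to good trajectories. Put
$$\mu=\nu-\nu(\mathbb T^d)\,\mathrm{Leb},\qquad\chi=\mathbb E[\mu\otimes\mu].$$
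Then $\chi$ has mass zero. By (6) and (7) with $s=\kappa$ and $\rho=\rho_*$, we have $\mathbb E\iint r^{-\kappa}d\nu\,d\nu\preccurlyeq1$. Integrating $r^{-\kappa}$ against Lebesgue measure in one variable gives at most $C\ell$. Hence $\int r^{-\kappa}d|\chi|\preccurlyeq1$.

*Mixing, from $t_0$ to $t_0+g$.* Proposition 3 and (5) give
$$\|\chi P^g\|_{\rm TV}\preccurlyeq e^{-cg},\qquad\int r^{-\kappa}d|\chi P^g|\preccurlyeq L^{\kappa g}. \tag{9}$$

*Verification.* Let $\tilde p_z$ be the density of $\mathcal V$ given the forcing and $X_{t_0+g}=z$, restricted to trajectories that are good up to $T$ and have moderate noise afterwards. Use (8) and the inequality $r^{-k}\le\sigma^{s-k}r^{-s}$ for $s\le k$. Applying (6) with $s=\kappa$ and (7) with $s=D_k$ yields
$$\Psi(z,z'):=\mathbb E\int\tilde p_z\tilde p_{z'}\preccurlyeq\sigma^{D_k-k}\Big(1+\sigma^{\theta h_k-D_k}e^{gh_k}(\sigma+|z-z'|)^{-\kappa}\Big). \tag{10}$$

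Propagate $\mu$ through the mixing stretch and then through $\tilde p$, and call the resulting signed density $\phi$. Split $\Psi$ into two nonnegative parts bounded by the two terms of (10). By (9),
$$\mathbb E\int\phi^2=\int\Psi\,d(\chi P^g)\preccurlyeq\sigma^{D_k-k}\big(e^{-cg}+\sigma^{\theta h_k-D_k}e^{Cg}\big).$$
For small $\eta$ the bracket is at most a positive power of $\sigma$. Proposition 2(b) applies to chains started at $t_0$, so Cauchy–Schwarz gives $\mathbb E\int_S|\phi|\le\sigma^{c}$.

Let $p_x$ be the density of $\mathcal V$ given $X_\tau=x$, and let $p^\circ$ be its density when $X_{t_0}$ is uniform. The difference between $p_x-p^\circ$ and $\phi$ comes from negligible events. So does the mass of $p_x$ and $p^\circ$ outside $S$. Therefore
$$\sup_x\mathbb E\|p_x-p^\circ\|_1\le Ce^{-c\ell^{1/4}}.$$

The state $X_\tau$ is independent of the later forcing. Thus the law of $(\mathcal V,X_\tau)$ is, on average, this close to a product law. All the densities involved are at most $C\sigma^{-k}$, so Lemma 1 gives $\mathcal I(\mathcal V;X_\tau)\to0$. The inequality in (c) is data processing. ∎

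### 3.4 Linearization Along the True Trajectory

From now on Assumption 2 holds. Fix $y$ with $\lambda_{\kappa+1}^+<y<\lambda_\kappa$, and let $A_t=Df_t(X_{t-1})$. For $\delta=(\delta_0,\dots,\delta_{T_f})$ define
$$\mathcal L\delta=\Big((I-\Pi)\delta_0;\ \ (\delta_t-A_t\delta_{t-1})_{1\le t\le T_f};\ \ (M_j\delta_{T+j})_{j\le q}\Big).$$
On both sides use the supremum norm $\|\cdot\|$ in which entries belonging to time $t$ have weight $e^{-yt}$.

**Proposition 4.** *For each $\epsilon\in(0,1)$, with probability tending to one,*
$$\|\delta\|\le\sigma^{-\epsilon}\|\mathcal L\delta\|\quad\text{for all }\delta. \tag{11}$$
*The same holds with $\bar A_t$ in place of $A_t$.*

*Proof.* Fix an integer $J$ so large that $n=\lfloor T/J\rfloor$ satisfies $L_1^{10n}\le\sigma^{-\epsilon}$. Put $t_j=T-(J-j)n$, so that $0\le t_0<J$. Let $B_j$ be the product of the $A_t$ over $(t_{j-1},t_j]$.

By (4), products over one or two blocks are comparable to noise-free ones. No exponent equals $y$, so splitting a vector along the eigenspaces of $\Xi$ in (3) shows that, with probability tending to one,
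$$e^{-yn}|B_jv|\le\tfrac14\max\big(|v|,\ e^{-2yn}|B_{j+1}B_jv|\big)\qquad(v\in\mathbb R^d,\ 1\le j<J), \tag{12}$$
and also $\alpha_{\kappa+1}(B_J)\le\ell^{-2}e^{yn}$.

Let $E$ be the span of the top $\kappa$ left singular vectors of $B_J$, and let $Hv=(M_jA_{T+j}\cdots A_{T+1}v)_j$. For moderate noise, $H$ is within $C\sigma\ell$ of its noise-free version $H_0$. Given the past at time $T$, inequality (A2) of the Appendix gives $\mathbb P(|H_0v|\le C/\ell)\le C'\ell^{-k}$ for each unit vector $v$. The unit sphere of $E$ has a $1/\ell$-net of size $C\ell^{\kappa-1}$, and $\kappa\le k$. So with probability tending to one, $|Hv|\ge|v|/\ell$ on $E$.

Now let $\|\mathcal L\delta\|\le1$ and put $m_j=e^{-yt_j}|\delta_{t_j}|$. Variation of constants gives $\delta_{t_j}=B_j\delta_{t_{j-1}}+O(L_1^ne^{yt_{j-1}})$. By (12),
$$m_j\le\tfrac14\max(m_{j-1},m_{j+1})+CL_1^{2n}\qquad(0<j<J).$$

At the right end, $\delta_T=v+e$ with $v\in E$ and $|e|\le e^{yT}(\ell^{-2}m_{J-1}+CL_1^n)$. Since $|H\delta_T|\le Ce^{yT}$, we get $|v|\le C\ell(e^{yT}+|e|)$. Thus
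$$m_J\le\tfrac14m_{J-1}+C\ell L_1^n.$$

At the left end, (3) and (4) give
$$|\Pi\delta_0|\le\|\Pi\Phi_{t_1}^{-1}\|\,|\Phi_{t_1}\delta_0|\le e^{-\lambda_\kappa n+o(n)}(|\delta_{t_1}|+L_1^n).$$
Also $|(I-\Pi)\delta_0|\le1$ and $t_0$ is bounded. So both $|\delta_0|$ and $m_0$ are at most $\frac14m_1+CL_1^n$.

Taking the maximum over $j$ gives $\max_jm_j\le C\ell L_1^{2n}$. Filling in the intermediate times gives $\|\delta\|\le C\ell L_1^{3n}\le\sigma^{-\epsilon}$. The nominal trajectory is the case of zero noise. ∎

Write $u=U_{T_f}$ for the amplitude computed from the noise of a trajectory.

**Lemma 2.** *For small enough $\epsilon$ there is $c>0$ such that the following holds for almost every forcing and all small $\sigma$. Let $X$ have moderate noise. Let $X'=X+\delta$ be a trajectory with $\xi_0'=\xi_0+\delta_0/\sigma$, $|W_t'|\le\ell$ and $\|\delta\|\le\sigma^{1-2\epsilon}$. Then $|u-u'|\le\sigma^c$.*

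*Proof.* Fix $\eta<\min(\theta,1/(10\log L))$ and put $t=\lfloor\eta\ell\rfloor$. For $i\le t$ and $\epsilon<1/20$,
$$\delta_i=\bar A_i\delta_{i-1}+\sigma(W_i'-W_i)+e_i,\qquad|e_i|\le L\big(|X_{i-1}-\bar x_{i-1}|+|\delta_{i-1}|\big)|\delta_{i-1}|\le\sigma^{3/2}.$$
Hence $\sigma(U_t'-U_t)=\Pi\Phi_t^{-1}\delta_t-\sum_{i\le t}\Pi\Phi_i^{-1}e_i$, and
$$|U_t'-U_t|\le\sigma^{-2\epsilon}e^{-(\lambda_\kappa-y)t+o(t)}+O(\sigma^{1/2}).$$
The terms of $u-u'$ after time $t$ total at most $\ell e^{-\lambda_\kappa t+o(t)}$. It suffices to take $2\epsilon<\eta(\lambda_\kappa-y)$. ∎

### 3.5 Information Before the Horizon

*Proof of Theorem 1(a) and (b).* Let $\theta<\theta_k$. We show that $\mathcal J\to\mathcal J^\infty$ and treat $\mathcal J^{\rm lin}$ at the end. All errors below are uniform in the plan. An event whose probability tends to one has conditional probability, given the forcing, tending to one in probability. We may therefore argue for a fixed forcing along subsequences.

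Given the state noise, both $\zeta$ and the rescaled measurements $(\mathcal Z_t-\gamma_t(\bar x_t))/\sigma$ are Gaussian with identity covariance. Their means differ by $O(\sigma)$ in expectation. Lemma 1 gives $\mathcal J=\mathcal I(\mathcal V;\zeta)+o(1)$. Since $\mathcal I(u;\zeta)\to\mathcal J^\infty$, it remains to prove
$$\mathcal I(\mathcal V;\zeta)=\mathcal I(u;\zeta)+o(1). \tag{13}$$

**Step 1: remote trajectories do not explain the window.** Let $X$ and $X'$, together with their noises, be conditionally independent copies given the forcing and $\mathcal V$. Let $p$ be the density of $\mathcal V$. Put $p_0=1/(\ell\bar S)$, where $\bar S$ is the deterministic bound on $|S|$ in Proposition 2(a). Then $\mathbb P(p(\mathcal V)<p_0)\to0$.

Restrict to moderate noise in the window and to $p(\mathcal V)\ge p_0$. Relative to two trajectories with independent noises, the law of the pair up to time $T$ then has density
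$$\int_{\{p\ge p_0\}}\frac{\hat p_{X_T}\hat p_{X_T'}}{p}\le\frac1{p_0}\int\hat p_{X_T}\hat p_{X'_T}.$$
Apply (8), and then (7) with $s=D_k$ and $\rho=\sigma^\beta$. This gives
$$\mathbb P\big(\max_{t\le T}r_t>\sigma^\beta\big)\le o(1)+\sigma^{-o(1)}\,\sigma^ke^{h_kT}\,\sigma^{D_k-k}\,\sigma^{-\beta D_k}.$$
The right side tends to zero for $0<\beta<1-\theta/\theta_k$.

**Step 2: the lower bound.** With probability tending to one, every entry of $\delta=X'-X$ is $O(\sigma^\beta)$. The two windows agree, so $M_j\delta_{T+j}=0$. Taylor's formula gives
$$\|\mathcal L\delta\|\le C\sigma\ell+C\sigma^\beta\|\delta\|.$$
For $\epsilon<\beta$, (11) yields $\|\delta\|\le\sigma^{1-2\epsilon}$. By Lemma 2, $u-u'\to0$ in probability.

Given the forcing, $u$ and $u'$ are Gaussian with bounded covariance. Hence the conditional mean $\hat u$ of $u$ given $\mathcal V$ satisfies $u-\hat u\to0$ in mean square. Let $Ku$ be the conditional mean of $\zeta$ given $u$, and let $\mathcal H$ denote differential entropy. Gaussians maximize entropy for a given covariance, and $\operatorname{Cov}(\zeta|u)\succeq I$. Therefore
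$$\mathcal H(\zeta|\mathcal V)\le\mathcal H(\zeta-K\hat u)\le\mathcal H(\zeta|u)+o(1).$$
This is the lower bound in (13).

**Step 3: the upper bound for $k\le d_+$.** We show that all noise other than $u$ can be resampled without noticeably changing the joint law of $(\zeta,\mathcal V)$.

Use $u$ and $\omega=((I-\Pi)\xi_0,W_1,\dots,W_{T_f})$ as linear coordinates for the noise, and write $\mathcal V=F(u,\omega)$. Changing $u$ at fixed $\omega$ changes only $\Pi\xi_0$. Draw $\tilde\omega$ from the conditional law of $\omega$ given $u$, conditionally independently of everything else. Put $\tilde{\mathcal V}=F(u,\tilde\omega)$. Data processing gives
$$\mathcal I(\tilde{\mathcal V};\zeta)\le\mathcal I(u;\zeta). \tag{14}$$

Here $\kappa=k$, so $\mathcal L$ is a square matrix. Moreover $\theta y<k\lambda_k/h_k\le1$. Take $\epsilon$ as in Lemma 2 with $5\epsilon<1-\theta y$. Fix moderate $\omega$ and $\tilde\omega$. Call $u$ *admissible* if the trajectory $X$ of $(u,\omega)$ has moderate noise and satisfies (11). Define
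$$\Gamma(\delta)=\Big((I-\Pi)\delta_0;\ \ \big(\delta_t-f_t(X_{t-1}+\delta_{t-1})+f_t(X_{t-1})\big)_t;\ \ (M_j\delta_{T+j})_j\Big).$$
Then $\Gamma(0)=0$ and $D\Gamma(0)=\mathcal L$. On the ball $\|\delta\|\le\sigma^{1-2\epsilon}$,
$$\|\mathcal L^{-1}D\Gamma(\delta)-I\|\le C\sigma^{-\epsilon}\sigma^{1-2\epsilon}e^{yT}\le\sigma^\epsilon. \tag{15}$$

By the contraction principle, the equation $\Gamma(\delta)=(\sigma(\tilde\omega-\omega);0)$ has exactly one solution in this ball, and its norm is at most $4\ell\sigma^{1-\epsilon}$. The trajectory $X+\delta$ has the same window as $X$ and has coordinates $(\Theta(u),\tilde\omega)$ for some $\Theta(u)$. Thus
$$F(\Theta(u),\tilde\omega)=F(u,\omega).$$
On admissible points, $\Theta$ has three properties.

- *It is close to the identity.* Lemma 2 gives $|\Theta(u)-u|\le\sigma^c$.
- *It is injective.* Two admissible trajectories with the same image are within $8\ell\sigma^{1-\epsilon}$ of each other and share $\omega$ and $\mathcal V$. Their difference solves $\Gamma(\delta)=0$, so it vanishes.
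- *Its Jacobian has modulus $1+o(1)$.* By uniqueness and the implicit function theorem, $\Theta$ is locally the restriction of a $C^1$ map. The map from a trajectory to $(u,\omega)$ has constant Jacobian, because (1) is triangular. Up to scaling and translation, $\Gamma$ is the map from a trajectory to $(\omega,\mathcal V)$. Hence, by (15),
$$|\det D\Theta|=\frac{|\det\partial_uF(u,\omega)|}{|\det\partial_uF(\Theta(u),\tilde\omega)|}=\frac{|\det\mathcal L|}{|\det D\Gamma(\delta)|}=\big(1+O(\sigma^\epsilon)\big)^{d(T_f+1)}\to1.$$

Given $Y=(\omega,\tilde\omega,\zeta)$, the vector $u$ has a Gaussian density $\varrho(u|Y)$. It is proportional to $\varrho(u,\omega)\varrho(u,\tilde\omega)\varrho(\zeta|u,\omega)/\varrho(u)$, so its precision is at most $2\|P_0^{-1}\|+C$. Consequently $\varrho(\Theta(u)|Y)=(1+o(1))\varrho(u|Y)$ whenever $u$ is within $\ell$ standard deviations of its conditional mean.

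Change variables by $\Theta$ on the set of such admissible $u$, whose probability tends to one. Uniformly over measurable sets $B$, this gives
$$\mathbb P\big((Y,\tilde{\mathcal V})\in B\mid f\big)\ge\mathbb P\big((Y,\mathcal V)\in B\mid f\big)-o(1).$$
So $(\zeta,\mathcal V)$ and $(\zeta,\tilde{\mathcal V})$ are within $o(1)$ in total variation. Lemma 1 and (14) give the upper bound in (13).

**Step 4: the upper bound for $k>d_+$.** Fix $m>\tau$, lift the dynamics to $\mathbb R^d$, and put $\xi_m^\sigma=(X_m-\bar x_m)/\sigma$. Given all noise before time $m$, the vectors $\xi^\sigma_m$ and $\xi_m$ are Gaussian with identity covariance, and their means differ by $O(\sigma)$ in expectation. Data processing and Lemma 1 give
$$\mathcal I(\mathcal V;\zeta)\le\mathcal I(\xi_m^\sigma;\zeta)=\mathcal I(\xi_m;\zeta)+o(1).$$

The vector $\Phi_m^{-1}\xi_m$ is an observation of $\Phi_\tau^{-1}\xi_\tau$ in independent Gaussian noise. Its information matrix is the quadratic form
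$$x\mapsto\max_v\Big(2v^\top x-\sum_{\tau<t\le m}|\Phi_t^{-\top}v|^2\Big).$$
These forms decrease in $m$, and their maximizers stay bounded. By (3) and the absence of zero exponents, the infinite sum is finite exactly for $v\in\operatorname{ran}\Pi$. The limit is therefore the same maximum with $m=\infty$ and $v\in\operatorname{ran}\Pi$, which is the information matrix of $U$. Thus $\mathcal I(\xi_m;\zeta)\to\mathcal J^\infty$ as $m\to\infty$. This completes the proof of (13).

**Step 5: the linear model.** Repeat Steps 2–4 with each $f_t$ replaced by its affine approximation at $\bar x_{t-1}$, acting on $\mathbb R^d$, and use Proposition 4 for $\bar A_t$. There are no Taylor remainders, and $\Gamma=\mathcal L$. So neither Step 1 nor the condition $\theta y<1$ is needed. This proves (a) for every $\theta$, and (b) follows. ∎

## 4 Examples

### 4.1 Weakly Forced Maps

Let $G$ be a $C^2$ diffeomorphism of $\mathbb T^d$ and put $f_t=\psi_t\circ G$. The $\psi_t$ are independent copies of
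$$\psi(x)=x+a\Big(v_0+\sum_{i=1}^d(v_i\cos2\pi x_i+w_i\sin2\pi x_i)\Big),$$
where the vectors $v_i,w_i$ are independent and uniform on $[-1,1]^d$.

**Proposition 5.** *If $G$ preserves volume, items 1–3 of Assumption 1 hold for every sufficiently small $a>0$. They hold for arbitrary $G$, including dissipative $G$, if at each step $G$ is replaced by the identity with a fixed positive probability.*

*Proof.* Item 1 is clear for small $a$. Apart from a constant, each coordinate of $\psi(x)-\psi(x')$ is a combination of independent uniform variables whose coefficient vector has length comparable to $a|x-x'|$. These coordinates are independent of one another, and $v_0$ supplies a bounded conditional density for $\psi(x)$. This gives the bound in item 2. The pair is a full-rank affine image of the coefficients, depending continuously on $(x,x')$, which gives continuity.

For item 3, let $G$ preserve volume and put $G_2=G\times G$. From a pair $z$, the transition density is positive near $G_2z$, locally uniformly in $z$. Each pair therefore has a neighborhood $O$ such that every point of $O$ can step to every point of $G_2O$, and every point of $G_2^{-1}O$ can step to every point of $O$. By Poincaré recurrence there is an $m_O$ such that every point of $O$ can reach every point of $O$ in exactly $m_O$ steps.

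The space of pairs of distinct points is connected, so any two pairs are joined by a finite chain of such neighborhoods. Let $m$ be a common multiple of the numbers $m_O$. In $m$ steps one can either stay in place or advance along the chain. Both pairs thus reach the last neighborhood with positive density at a common time.

For arbitrary $G$, apply this argument to the steps that use the identity. ∎

### 4.2 Pointwise and Windowed Horizons

Let $G$ be a hyperbolic toral automorphism. By the usual invariant cone argument, the exponents of the forced system tend to those of $G$ as $a\to0$. Hence $\lambda_1>0$, no exponent is zero, and $D\to d$.

For the cat map $G_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, this gives $\theta_1\approx1.04$ and $\theta_2\approx2.08$ for small $a$. Verifying one coordinate at two consecutive times, instead of at one, doubles the lead time at which sensing is useful.

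For the direct sum of $G_0^j$ and $j-1$ copies of $G_0$, the ratio $\theta_{2j}/\theta_1$ tends to $2j^2/(2j-1)>j$. The linear criterion can thus remain exact for an arbitrarily large multiple of the Lyapunov time.

## 5 Conclusions

For randomly forced chaotic maps with small noise, under Assumptions 1 and 2, the linearized windowed mutual information is asymptotically correct up to the lead time $\theta_k\log(1/\sigma)$. Beyond that time no sensing plan is informative. Away from the critical time, a nonlinear planner therefore has no asymptotic advantage over a linear one. The critical case $\theta=\theta_k$, spectra that violate Assumption 2 before the horizon, and noise acting in continuous time are not treated here.

## Appendix

### A Proof of Proposition 1

**A small-ball estimate.** Let $\varphi^s(A)=\alpha_1\cdots\alpha_{\lfloor s\rfloor}\alpha_{\lfloor s\rfloor+1}^{s-\lfloor s\rfloor}$, and let $A$ be the noise-free $n$-step Jacobian at $X_0$. We claim that, if $w\ge1$ and $L_1^nw^2r_0\le1$, then
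$$\mathbb E\big[\varphi^s(A);\ |X_n-X_n'|\le\varepsilon,\ \text{all noises}\le w\big]\le Cw^d(\varepsilon/r_0)^s, \tag{A1}$$
with $C$ independent of $n$.

The pair $(X_1,X_1')$ has density at most $Cr_0^{-d}$. If the initial separation is at least $\sigma$, this is Assumption 1.2. Otherwise, use the bounded density of $X_1$, which also follows from Assumption 1.2, and the Gaussian noise in $X_1'$.

On the event in (A1), $|X_1-X_1'|\le R:=(L+2)wr_0$. By (4), $\varphi^s(A)\le C\varphi^s(\tilde A)$, where $\tilde A$ is the Jacobian of $f_n\circ\dots\circ f_2$ at $X_1$.

Fix $X_1$ and all later maps and noises. By (4), the possible values of $X_1'$ lie in a translate of $\{v:|v|\le2R,\ |\tilde Av|\le4\varepsilon\}$. This set has volume at most
$$C\prod_i\min\big(R,\varepsilon/\alpha_i(\tilde A)\big)\le CR^{d-s}\varepsilon^s/\varphi^s(\tilde A).$$
Integration proves (A1).

**Proof of (6) and (7).** Take $n=\lceil\sqrt\ell\rceil$ and $w=\ell$, and sum (A1) over the $O(\ell)$ dyadic scales $\varepsilon\ge\sigma$. Since $\varphi^s(A)\ge e^{n\Lambda(s)-db_1}$, for $r_0\le\rho_*$ we obtain
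$$\mathbb E\big[e^{-db_1}r_n^{-s};\ \text{moderate noise}\big]\le C\ell^{d+1}e^{-n\Lambda(s)}r_0^{-s}.$$
Iterate this over the $O(\sqrt\ell)$ blocks. The accumulated constants, the factor $e^{d\sum b_j}$ on $\mathcal G$, and the remainder block, handled by (5), each cost $\sigma^{-o(1)}$. This proves (6).

For (7), decompose according to the first block boundary $i$ after the last time at which $r>\rho$. By (5), $r_i^{-1}\preccurlyeq\rho^{-1}$, and $r\le\rho_*$ from time $i$ on. Apply the same iteration from $i$, use $\Lambda(s)\ge0$, and sum over $i$. If there is no such boundary, (5) bounds $r_t^{-1}$ directly.

**Proof of (8).** Let $\mathcal R(x)$ be the noise-free window from $X_T=x$. Assumption 1.2 and the Lipschitz bound give
$$\mathbb P\big(|M_j(f(x)-f(x'))|\le\varepsilon\big)\le C(\varepsilon/|x-x'|)^{k_j},$$
where $k_j$ is the number of rows of $M_j$. Separations change by bounded factors during the window, so successive conditioning gives
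$$\mathbb P\big(|\mathcal R(x)-\mathcal R(x')|\le\varepsilon\big)\le C\Big(\frac{\varepsilon}{|x-x'|}\Big)^k,\qquad\mathbb P\big(|D\mathcal R(x)v|\le\varepsilon\big)\le C\varepsilon^k\quad(|v|=1). \tag{A2}$$
The second bound follows from the first by Fatou's lemma.

Each reading contains fresh Gaussian noise, so the density of $\mathcal V$ given $X_T$ is at most $C\sigma^{-k}$. The restricted density $\hat p_x$ is supported within $C\sigma\ell$ of $\mathcal R(x)$. Hence
$$\int\hat p_x\hat p_{x'}\le C\sigma^{-k}\,\mathbf 1\{|\mathcal R(x)-\mathcal R(x')|\le C\sigma\ell\},$$
and (A2) gives (8). ∎

### B Proof of Proposition 2

For a rate $y$ put $\Lambda^*(y)=\sum_i(\lambda_i-y)^+=\max_s(\Lambda(s)-sy)$. At block boundary $j$, partition the torus into cubes of side comparable to $\rho_j=\rho_0e^{jny}$. Suppose that all $\rho_j$ lie in $[\sigma/\rho_*,\rho_*]$.

By (4), trajectories with moderate noise that start in a cube $Q$ can reach at most
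$$N(Q)=C\prod_i\max\big(1,\alpha_i(A_Q)e^{-ny}\big)$$
cubes at the next boundary, where $A_Q$ is the block Jacobian at the center of $Q$. Along a good trajectory of duration $t$, we have $\prod N(Q)\preccurlyeq e^{t\Lambda^*(y)}$.

Choosing successors uniformly at random shows that the numbers $1/\prod N(Q)$, over all cube sequences from a given initial cube, sum to at most one. So the good trajectories from that cube end in $\preccurlyeq e^{t\Lambda^*(y)}$ cubes. Each final cube confines $\mathcal V$ to a ball of radius $\preccurlyeq\rho_0e^{ty}$. Let $S$ be the union of these balls.

For (a), take $y=\lambda_{k+1}^+$, $\rho_0=\sigma/\rho_*$ and $t=T$. Then $\theta y<1$, so the scales are in the allowed range. There are $O(1)$ initial cubes, and $\Lambda^*(y)+ky=h_k$. This gives the bound.

For (b), the case $k\le D$ is trivial. If $k>D=d$, cover the torus at time $T$ by $O(\sigma^{-d})$ cubes of side $\sigma$. Otherwise take
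$$y=\lambda_{\lfloor D\rfloor+1}<0,\qquad\rho_0=\rho_*,\qquad t=\lfloor(\ell-2\ell^{3/4})/|y|\rfloor,$$
and start the covering at time $T-t$. This much time is available, because concavity gives $h_k=\Lambda(\kappa)-\Lambda(D)\le|y|(D-\kappa)$. There are $\sigma^{-o(1)}$ initial cubes in all, and $\Lambda^*(y)=|y|D$. Hence $S$ is a union of $\preccurlyeq\sigma^{-D}$ balls of radius $\preccurlyeq\sigma$. ∎

### C Proof of Proposition 3

We use Harris' theorem in the following form [18]. Suppose $V\ge0$ and $QV\le aV+K$ with $a<1$. Suppose also that $\|Q(z,\cdot)-Q(z',\cdot)\|_{\rm TV}\le1-\alpha$ on $\{V\le R\}$ for some $R>2K/(1-a)$. Then every $\chi$ of mass zero satisfies $\|\chi Q^j\|_{\rm TV}\le Ce^{-cj}\int(1+V)\,d|\chi|$, where $C,c$ depend only on $a,K,R,\alpha$.

*Drift.* Apply (A1) with $s=1$, $w=n$ and $\varepsilon=e^{n\lambda_1/2}r_0$. Uniformly over $r_0\le n^{-2}L_1^{-n}$,
$$\mathbb P(r_n\le e^{n\lambda_1/2}r_0)\le Cn^de^{-n\lambda_1/4}+\mathbb P\big(\alpha_1(A)<e^{3n\lambda_1/4}\big)+\mathbb P(\text{some noise}>n),$$
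which tends to zero as $n\to\infty$. By (5), $(r_0/r_n)^{1/n}$ is bounded in $L^2$, uniformly in $n$ and in the starting pair. So its mean is at most $e^{-\lambda_1/2}+o(1)$ for such $r_0$.

Fix a large $n$ and put $V=r^{-1/n}$. Then $P^nV\le aV+K$ with $a<1$, and $P^{jn}V\le aV+K/(1-a)$ for all $j\ge1$. The constants do not depend on $\sigma$.

*Overlap.* For small $\sigma$, a fixed sublevel set of $V$ lies in a compact set off the diagonal. Noise-free pairs started there stay in a larger such set for any fixed number of steps. Their one-step densities form a compact subset of $L^1$, on which Gaussian smoothing tends uniformly to the identity. By telescoping, (2) holds for $P$ with $\alpha/2$ in place of $\alpha$, for all small $\sigma$.

Harris' theorem applied to $Q=P^{jn}$ with $jn\ge m$ proves the claim, since $1+V\le C/r$. ∎

### D Proof of Lemma 1

This is the mixture argument of Alicki and Fannes [19]. Write the two laws as $(1-\delta)Q+\delta Q_1$ and $(1-\delta)Q+\delta Q_2$. The conditional entropy $\mathcal H(Y_1|Y_2)$ of a mixture exceeds the weighted average over its components by an amount between zero and the binary entropy of $\delta$.

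Under $Q_i$ the second moment is at most $K/\delta$, or the space is compact. So $\mathcal H(Y_1|Y_2)\le C_m\log(2K/\delta)$.

Under $Q_i$ the conditional density is at most $Kp(y_2)/(\delta q_i(y_2))$, where $p$ and $q_i$ are the second marginals of the mixture and of $Q_i$. Nonnegativity of relative entropy then gives $\mathcal H(Y_1|Y_2)\ge-\log(K/\delta)$.

The contributions of $Q$ cancel, so the two conditional entropies differ by at most $C_m\delta\log(2K/\delta)$. The same argument applies to $\mathcal H(Y_1)$. ∎
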